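# THE FIRST ORDER ERROR OF THE MINIMAX SCHEME FOR THE EFFECTIVE HAMILTONIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax scheme of Gomes and Oberman is studied for smooth Tonelli Hamiltonians and piecewise linear functions on a uniform mesh of size $h$, in any dimension. The error divided by $h$ is bounded asymptotically from both sides in terms of a convex problem for a Riccati inequality along the Mather set. The bounds agree, and give the exact leading term, when every ergodic Mather measure is an equilibrium, has zero Lyapunov exponents, or is a hyperbolic periodic orbit isolated in the Aubry set. In that case the Lagrange multipliers select Mather measures for which this term is largest. Two dimensional examples show that isolation cannot be dropped and that the discrete minimizer can be unique when the continuous one is not. At a KAM torus of a two dimensional mechanical Hamiltonian, the centered scheme has error $o(h)$ if and only if the potential is separable.

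**Key words.** effective Hamiltonian, minimax scheme, Mather measures, Green bundles, Riccati inequality

**AMS subject classifications.** 35F21, 37J51, 49L25, 65N15

## 1. Introduction.

Let $H(p,x)$ be a Tonelli Hamiltonian on $\mathbb R^n\times\mathbb T^n$: it is smooth and superlinear in $p$, and $H_{pp}>0$. For each $P\in\mathbb R^n$ there is one number $\bar H(P)$, the *effective Hamiltonian*, for which the cell problem
$$H(P+Du,x)=\bar H(P)\tag{CP}$$
has a periodic viscosity solution. By [CIPP98],
$$\bar H(P)=\inf_{\phi\in C^1(\mathbb T^n)}\ \max_x H(P+D\phi,x).\tag{1}$$

Gomes and Oberman [GO04] restricted (1) to piecewise linear functions on a mesh of size $h$. This gives a convex program, whose value we call $\bar H_h(P)$. They proved that the error is $O(h^{1/2})$, and $O(h)$ if (CP) has a smooth solution. Interpolating the $C^{1,1}$ subsolutions of Bernard [Ber07a] gives the upper bound $O(h)$ for every $P$. Further error estimates for this and other schemes are in [CCG08, CM26].

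In the computations of [GO04], the error for one pendulum is about as small as the tolerance of the solver. For two uncoupled pendulums it is close to a constant times $h$. We ask what this constant is, and what it says about the dynamics.

Interpolating a subsolution $u$ adds to the Hamiltonian a term $h\,\gamma(v,D^2u)$. Here $v$ is the velocity, and $\gamma$ is an explicit function, convex in the Hessian, which depends on the mesh. Since (1) usually has many minimizers, the scheme has some freedom in choosing the Hessian $A$ on the Mather set. The constraint turns out to be the Riccati inequality $\dot A+\mathcal N(A)\le0$ of the linearized flow. On a uniform mesh we prove that
$$\lim_{h\to0}\frac{\bar H_h(P)-\bar H(P)}{h}=\max_{\mu\ \text{Mather}}\ \ \inf_{\dot A+\mathcal N(A)\le0}\ \int\gamma(v,A)\,d\mu\tag{2}$$
under the following assumption.

**(A)** *Every ergodic Mather measure for $P$ is carried by an equilibrium, or has only zero Lyapunov exponents, or is carried by a periodic orbit which is hyperbolic in its energy level and isolated in the Aubry set.*

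This covers KAM tori, and Aubry sets made of finitely many hyperbolic periodic orbits. Without (A) we obtain only two-sided bounds, in which the right-hand side of (2), with a supremum over $\mu$, is the lower one. Example 3 shows that (2) can then fail. We do not determine the limit for hyperbolic cantori.

The closest earlier results concern other approximations. For vanishing viscosity, first order expansions and selection principles were found in [Bes03, Ana04, AIPS05]. Selection by finite difference schemes is studied in [Sog17], and selection by Evans's exponential approximation in [GISY10, TY26]. Those approximations solve an equation. The minimax scheme solves an overdetermined system of inequalities, and its first order term is itself the value of an optimization problem. We know of no earlier formula for it.

### 1.1. Applications.

In *extrapolation*, (2) shows that $2\bar H_{h/2}-\bar H_h=\bar H+o(h)$ under (A), even if (CP) has no smooth solution.

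In *Aubry–Mather theory*, the Lagrange multipliers of the program approximate Mather measures. Under (A), their limits attain the maximum in (2). The active constraints, on the other hand, need not locate the Aubry set (Example 4).

In *classical mechanics*, the error detects separation of variables. For $\frac12|p|^2+V$ on $\mathbb T^2$, sampled at the centers of the mesh squares, an error $o(h)$ at a single KAM torus forces $V=V_1(x)+V_2(y)$ (Proposition 4.2).

## 2. The Riccati inequality and the discrete problem.

In sections 2 and 3 we fix $P$ and write $H(p,x)$ for $H(P+p,x)$. We use the flow $\dot x=H_p$, $\dot p=-H_x$ and the Lagrangian $L=\sup_p(p\cdot v-H)$. The letters $C$ and $\theta$ denote positive constants. For matrices, $|A|$ is the operator norm and $A:B=\operatorname{tr}A^TB$.

### 2.1. Subsolutions and Green bundles.

We first recall some facts from [Mn96, FS04, Fat08]. A *critical subsolution* is a Lipschitz function with $H(Du,x)\le\bar H$ a.e. On the Aubry set $\mathcal A\subset\mathbb T^n$ all critical subsolutions are differentiable, with the same gradient $p(x)$, and $H(p(x),x)=\bar H$. There is a $C^1$ critical subsolution $u_0$ which is strict outside $\mathcal A$.

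The graph of $p$ is invariant. It induces a flow $x\mapsto x_t$ on $\mathcal A$, with velocity $v(x)=H_p(p(x),x)$. The *Mather measures* are the invariant probability measures of this flow. A compactly supported holonomic probability measure with action $-\bar H$ is the lift of a Mather measure.

Let $a_t(x,y)$ be the least action of $L+\bar H$ from $x$ to $y$ in time $t$. The Lax–Oleinik operators
$$\mathcal L_t^-u(y)=\min_z\,[u(z)+a_t(z,y)],\qquad \mathcal L_t^+u(x)=\max_y\,[u(y)-a_t(x,y)]$$
preserve critical subsolutions and do not change their values on $\mathcal A$. Their outputs are semiconcave and semiconvex, respectively. As $t\to\infty$, the functions $\mathcal L^\mp_tu_0$ converge to the backward and forward weak KAM solutions $u_-\ge u_0\ge u_+$.

**PROPOSITION 2.1** (from Bernard [Ber07a]). *If $u$ is semiconvex, then $\mathcal L_r^-u$ is $C^{1,1}$ for small $r>0$. A Tonelli Hamiltonian which has a Lipschitz subsolution at some level has a $C^{1,1}$ subsolution at that level.*

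A *Jacobi field* along an orbit in $\mathcal A$ is a solution of
$$\dot\xi=H_{px}\xi+H_{pp}\pi,\qquad \dot\pi=-H_{xx}\xi-H_{xp}\pi .$$
Here the derivatives of $H$ are taken at $(p(x),x)$, and $H_{xp}=H_{px}^T$. For a symmetric matrix $A$ set
$$\mathcal N(A)=H_{xx}+H_{xp}A+AH_{px}+AH_{pp}A .$$

**PROPOSITION 2.2** (from [CI99, Arn08, Arn12]). *Orbits in $\mathcal A$ have no conjugate points. For $t\ne0$, the Jacobi fields along the orbit of $x$ with $\xi(-t)=0$ satisfy $\pi(0)=G_t(x)\xi(0)$, where $G_t$ is symmetric and continuous on $\mathcal A$. For $0<s<t$,*
$$G_{-s}<G_{-t}<G_t<G_s .$$
*The Green matrices $G_\pm=\lim_{t\to\infty}G_{\pm t}$ are bounded and solve $\dot G+\mathcal N(G)=0$ along orbits. An ergodic Mather measure has only zero Lyapunov exponents if and only if $G_+=G_-$ almost everywhere.*

Let $\mu$ be a Mather measure. A field of symmetric matrices $A\in L^2(\mu)$ is *admissible* if, along the orbit of $\mu$-a.e. point,
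$$\dot A+\mathcal N(A)\le0\tag{3}$$
in the sense of distributions. The fields $G_\pm$ are admissible.

**LEMMA 2.3.** *An admissible field satisfies $G_-\le A\le G_+$ a.e. If $\mu$ is carried by a periodic orbit, then $Av=\dot p$ a.e.*

*Proof.* By (3), $A$ has locally bounded variation along almost every orbit. For any Jacobi field,
$$\frac d{dt}\big(A\xi\cdot\xi-\pi\cdot\xi\big)=(\dot A+\mathcal N(A))\xi\cdot\xi-H_{pp}(A\xi-\pi)\cdot(A\xi-\pi)\le0 .\tag{4}$$
Fields with $\xi(-t)=0$ give $A\le G_t$, and fields with $\xi(t)=0$ give $A\ge G_{-t}$. On a periodic orbit, integrate (4) over a period with $(\xi,\pi)=(v,\dot p)$. □

### 2.2. Discretization.

Fix a triangulation of $\mathbb R^n$ with vertex set $\mathbb Z^n$, invariant under $\mathbb Z^n$. Choose one simplex $T$ in each translation class, and a nonempty compact set $X_T\subset T$ of sample points. The choice $X_T=T$ gives the scheme analyzed in [GO04], and a single point gives the scheme implemented there.

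Let $1/h$ be an integer. Write $D_T^hf(z)$ for the gradient of the affine function which agrees with $f$ at the vertices of $z+hT$. Then
$$\bar H_h=\min_\phi\ \max_{z,T,q}\ H\big(D^h_T\phi(z),\,z+hq\big),\tag{5}$$
where $z\in h\mathbb Z^n$, $q\in X_T$, and $\phi$ ranges over periodic piecewise linear functions.

For $Q_A(y)=\frac12Ay\cdot y$ define
$$e_{T,q}(A)=D^1_TQ_A(0)-Aq,\qquad \gamma(v,A)=\max_{T,q}\ v\cdot e_{T,q}(A).$$
By Taylor's formula, for $f\in C^{1,1}$ and any symmetric $A$,
$$\big|D_T^hf(y-hq)-Df(y)-h\,e_{T,q}(A)\big|\le Ch\,\|D^2f-A\|_{L^\infty(B(y,Ch))},\tag{6}$$
where $C$ depends only on the mesh. With Proposition 2.1 this gives $\bar H_h\le\bar H+Ch$. The minimizers of (5) are therefore uniformly Lipschitz. Finally, set
$$\kappa(\mu)=\inf\Big\{\int\gamma(v,A)\,d\mu:\ A\text{ admissible}\Big\}.$$

By convex duality there is a probability measure $m_h$ on the triples $(z,T,q)$, with $z$ taken modulo $\mathbb Z^n$, such that
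$$\bar H_h=\min_\phi\int H\big(D_T^h\phi(z),z+hq\big)\,dm_h .\tag{7}$$
We call any such measure a *multiplier*. We also write $m_h$ for its image on $\mathbb T^n$ under $(z,T,q)\mapsto z+hq$.

## 3. Error estimates.

### 3.1. The lower bound.

We average the constraints with Gaussians of width $\sqrt h$ centered on the Mather set. The covariance plays the role of a multiplier for (3).

**PROPOSITION 3.1.** *For every Mather measure $\mu$,*
$$\ell:=\liminf_{h\to0}\frac{\bar H_h-\bar H}{h}\ \ge\ \kappa(\mu).$$

*Proof.* 1. Let $\mathcal S$ be the convex cone of continuous positive definite fields $S$ on $\mathcal A$ which have a continuous derivative $\dot S$ along the flow. Fix $S\in\mathcal S$, and let $\phi$ minimize (5), with $\phi(0)=0$.

For $x\in\mathcal A$, let $g$ be the centered Gaussian density with covariance $hS(x)$, and define
$$\Phi(y)=h^n\sum_{z\in h\mathbb Z^n}\phi(z)g(y-z),\qquad A_h(x)=D^2\Phi(x).$$
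Derivatives of $\Phi$ are always taken with the covariance frozen. By the heat equation, the derivative along the flow of $x\mapsto\Phi(x)$, with the covariance now varying, is $v\cdot D\Phi+\frac h2\dot S:A_h$. Also $v\cdot p$ is the derivative of $u_0$ along the flow. Since $\mu$ is invariant,
$$\int v\cdot(D\Phi-p)\,d\mu=-\frac h2\int\dot S:A_h\,d\mu .\tag{8}$$

Given $(T,q)$, put
$$\eta_z=z+hq-x,\qquad \omega_z=h^ng(\eta_z),\qquad p_z=D_T^h\phi(z).$$
By Poisson summation, lattice sums of $g$ times a polynomial, and their derivatives, equal the corresponding integrals up to $O(h^k)$ for every $k$. We absorb these errors in the remainders below. Thus the weights $\omega_z$ have mass $1$, mean $0$ and covariance $hS(x)$. Shifting the summation index gives
$$F(y):=h^n\sum_zg(z+hq-y)\,p_z=D_T^h\Phi(y-hq).$$
Hence
$$\sum\omega_zp_z=F(x),\qquad \sum\omega_z\,p_z\otimes\eta_z=h\,DF(x)S(x).\tag{9}$$

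Let
$$\sigma(x)^2=\max_{T,q}\sum\omega_z|p_z-p(x)|^2,\qquad \rho=\sigma+h^{1/2}.$$
By the Cauchy–Schwarz inequality, $|D^kF(x)|\le C\rho h^{-k/2}$ for $k=1,2$. Since $\phi$ is uniformly Lipschitz, $\|D^4\Phi\|_\infty\le Ch^{-3/2}$. Consequently $D^2F(x)=D^3\Phi(x)+O(h^{-1/2})$, and $|D^3\Phi|\le C\rho/h$ on $B(x,Ch)$. Now (6) gives
$$F(x)=D\Phi(x)+h\,e_{T,q}(A_h)+O(h\rho),\qquad DF(x)=A_h+O(\rho),\qquad |A_h|\le C\rho h^{-1/2}.\tag{10}$$

2. We next bound $\rho$. Uniform convexity of $H$ on bounded sets yields, for bounded $p'$ and all $\eta\in\mathbb R^n$,
$$H(p',x+\eta)\ge\bar H+H_x\cdot\eta+v\cdot(p'-p)+\theta|p'-p|^2-C|\eta|^2 .$$
Take $(p',\eta)=(p_z,\eta_z)$, so that the left-hand side is at most $\bar H_h$. Sum with the weights $\omega_z$, for the pair $(T,q)$ which realizes $\sigma(x)$. By (9) and (10),
$$\bar H_h\ge\bar H+v\cdot(D\Phi-p)+\theta\sigma^2-Ch^{1/2}\rho .$$
Integrate, and use (8), (10) and $\bar H_h\le\bar H+Ch$. We obtain
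$$\int\rho^2\,d\mu\le Ch.$$
Thus $A_h$ is bounded in $L^2(\mu)$, and $\ell$ is finite. Along a sequence realizing $\ell$ we may assume that $A_h\rightharpoonup A$.

3. Let $B$ be a bounded Borel field of symmetric matrices, and put $K=H_{px}+H_{pp}B$. The function $H(\cdot,x+\eta)$ lies above its tangent plane at $p+B\eta$. Expanding this plane in $\eta$ gives
$$\begin{aligned}H(p',x+\eta)\ge{}&\bar H+H_x\cdot\eta+v\cdot(p'-p)+\tfrac12\mathcal N(B)\eta\cdot\eta\\&+K\eta\cdot(p'-p-B\eta)-C\big(|\eta|^3+|\eta|^2|p'-p|\big).\end{aligned}$$
For $|\eta|\ge1$ and bounded $p'$, this holds simply by enlarging $C$. Define
$$\mathcal N_B(A)=\mathcal N(B)+K^T(A-B)+(A-B)K=\mathcal N(A)-(A-B)H_{pp}(A-B),$$
which is affine in $A$. Sum as before, now for the pair $(T,q)$ which realizes $\gamma(v,A_h)$. By (9) and (10),
$$\bar H_h\ge\bar H+v\cdot(D\Phi-p)+h\big[\gamma(v,A_h)+\tfrac12S:\mathcal N_B(A_h)\big]-Ch\rho .$$
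Integrate, use (8), divide by $h$, and let $h\to0$. The convex term $\int\gamma(v,\cdot)\,d\mu$ is weakly lower semicontinuous. Then let $B\to A$ in $L^2(\mu)$. The result is
$$\Lambda(A,S):=\int\Big[\gamma(v,A)+\tfrac12S:\mathcal N(A)-\tfrac12\dot S:A\Big]d\mu\ \le\ \ell .$$

4. So far $A$ depends on $S$. The functional $\Lambda$ is affine in $S$, and it is convex, continuous and coercive in $A\in L^2(\mu)$. Hence the sets $\{\Lambda(\cdot,S)\le\ell\}$ are weakly compact.

Any finitely many of these sets intersect. Otherwise $\min_A\max_i\Lambda(A,S_i)>\ell$, and by separation some convex combination $S$ of the $S_i$ has $\min_A\Lambda(A,S)>\ell$, contrary to step 3. Therefore one field $A$ satisfies $\Lambda(A,S)\le\ell$ for all $S\in\mathcal S$.

Replacing $S$ by $\lambda S$ and letting $\lambda\to0$ and $\lambda\to\infty$, we find
$$\int\gamma(v,A)\,d\mu\le\ell,\qquad\int\big[S:\mathcal N(A)-\dot S:A\big]d\mu\le0 .$$
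Take $S(x)=\int\chi(t)S_0(x_{-t})\,dt$, with $S_0$ continuous and positive definite and $0\le\chi\in C_c^\infty(\mathbb R)$, $\chi\not\equiv0$. Since $\mu$ is invariant and $S_0$ is arbitrary,
$$\int\big[\chi\,\mathcal N(A)(x_t)-\chi' A(x_t)\big]dt\le0\qquad\text{for $\mu$-a.e. }x.$$
A countable dense family of functions $\chi$ gives (3). Thus $A$ is admissible. □

### 3.2. The upper bound.

For $u\in C^{1,1}(\mathbb T^n)$ and a matrix field $A$ on $\mathcal A$, set
$$\operatorname{dev}(u,A)(x)=\lim_{r\to0}\|D^2u-A(x)\|_{L^\infty(B(x,r))}.$$

**LEMMA 3.2.** *Suppose that multipliers $m_h$ converge weakly to $\mu$ along a sequence $h\to0$. Then $\mu$ is a Mather measure. For every $C^{1,1}$ critical subsolution $u$ and every bounded Borel field $A$ of symmetric matrices, along this sequence,*
$$\limsup\frac{\bar H_h-\bar H}{h}\le\int\big[\gamma(v,A)+C|v|\operatorname{dev}(u,A)\big]d\mu,$$
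*where $C$ depends only on the mesh.*

*Proof.* A minimizer $\phi$ of (5) also attains the minimum in (7). So the bounded velocities $V=H_p(D_T^h\phi(z),z+hq)$ satisfy $\int V\cdot D_T^h\psi\,dm_h=0$ for every periodic $\psi$. Taking $\psi=\phi$ gives $\int L(z+hq,V)\,dm_h=-\bar H_h$. Since $\bar H_h\to\bar H$, every limit of the joint distribution of $(z+hq,V)$ is holonomic with action $-\bar H$. This proves the first claim.

Define
$$f_h(y)=\frac1h\max_{T,q}\big[H(D_T^hu(y-hq),y)-\bar H\big].$$
By (7), $(\bar H_h-\bar H)/h\le\int f_h\,dm_h$. Expand $H$ at $(Du(y),y)$ and use (6). This shows that $f_h$ is bounded above, uniformly in $h$, and that for $x\in\mathcal A$
$$\limsup_{h\to0,\ y\to x}f_h(y)\le\gamma(v(x),A(x))+C|v(x)|\operatorname{dev}(u,A)(x).$$
Fatou's lemma for weakly convergent measures completes the proof. □

It remains to construct subsolutions whose Hessian is close to a given admissible field. The first construction is the Lasry–Lions regularization [LL86, Ber07a], run for a long time. For related second order bounds by Green bundles, see [Arn08, Zha20].

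**LEMMA 3.3.** *For $t,\epsilon>0$ there is a $C^{1,1}$ critical subsolution $u$ such that, for every $x\in\mathcal A$,*
$$G_{-t}(x)-\epsilon I\le D^2u\le G_t(x)+\epsilon I\qquad\text{a.e. near }x.$$

*Proof.* Let $\tilde u=\mathcal L^+_t\mathcal L^-_{2t}u_0$, and fix $x\in\mathcal A$. The only calibrated curves of a critical subsolution which start or end in $\mathcal A$ are the orbits of $\mathcal A$. Hence the maximum defining $\tilde u(x)$ is attained only at $x_t$, and the minimum defining $\mathcal L^-_{2t}u_0(x_t)$ only at $x_{-t}$. By compactness, for $x'$ near $x$,
$$\tilde u(x')=\max_y\min_z\big[u_0(z)+a_{2t}(z,y)-a_t(x',y)\big],\tag{11}$$
where $y$ and $z$ range over small closed balls around $x_t$ and $x_{-t}$.

Segments of orbits in $\mathcal A$ are unique minimizers without conjugate points, so the actions are smooth near their endpoints. Moreover, the Hessians at $x$ of $a_t(x_{-t},\cdot)$ and $-a_t(\cdot,x_t)$ are $G_t(x)$ and $G_{-t}(x)$. In particular, (11) gives $D^2\tilde u\ge G_{-t}(x)-\epsilon I$ near $x$.

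For the other bound, consider
$$(x',y)\mapsto a_{2t}(x_{-t},y)-a_t(x',y)-a_t(x_{-t},x').$$
This function is nonpositive and vanishes at $(x,x_t)$, so its Hessian there is negative semidefinite. Its $yy$ block is $G_{2t}(x_t)-G_t(x_t)<0$. Subtracting $\epsilon I$ from the $x'x'$ block therefore makes the Hessian negative definite. It follows that
$$a_{2t}(z,y)-a_t(x',y)-\tfrac12(G_t(x)+\epsilon I)x'\cdot x'$$
is jointly concave in $(x',y)$ near $(x,x_t)$, for all $z$ near $x_{-t}$. Minimizing in $z$ preserves joint concavity, and maximizing in $y$ then gives a concave function of $x'$. Thus $D^2\tilde u\le G_t(x)+\epsilon I$ near $x$.

By compactness of $\mathcal A$ and continuity of $G_{\pm t}$, both bounds hold, with $2\epsilon$, on balls of a fixed radius. Put $u=\mathcal L_r^-\tilde u$, which is $C^{1,1}$ for small $r$ by Proposition 2.1. Near $\mathcal A$, the graph of $Du$ is the image of the graph of $D\tilde u$ under the time $r$ flow. This flow is $O(r)$-close to the identity in $C^1$. For small $r$ the bounds therefore hold for $u$, with $3\epsilon$. □

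Let $\mathcal O$ be the union of the nonconstant periodic orbits which are hyperbolic in their energy level and isolated in $\mathcal A$. There are at most countably many. For $n=1$ we take $\mathcal O=\emptyset$.

**LEMMA 3.4.** *Let $\Gamma$ be an orbit in $\mathcal O$, with invariant probability measure $\mu_\Gamma$. Let $A$ be a bounded Borel field on $\mathcal A$ which is admissible for $\mu_\Gamma$, and let $u$ be a $C^{1,1}$ critical subsolution. For every $\epsilon>0$ there is a $C^{1,1}$ critical subsolution $u'$ with*
$$\int\operatorname{dev}(u',A)\,d\mu_\Gamma\le\epsilon,\qquad \operatorname{dev}(u',A)\le\operatorname{dev}(u,A)+\epsilon\ \text{ on }\mathcal A\setminus\Gamma .$$

*Proof.* Write $d=\operatorname{dist}(x,\Gamma)$.

1. We first find a $C^{1,1}$ critical subsolution $u_1$ with
$$H(Du_1,x)\le\bar H-\theta d^2\quad\text{near }\Gamma.\tag{12}$$
The use of invariant manifolds follows [Ber07b]. Let $x$ be a point near $\Gamma$ at which $u_\pm$ are differentiable. The backward orbit of $(Du_-(x),x)$ is calibrated by $u_-$, so along it
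$$\int_{-\infty}^0\big[\bar H-H(Du_0,x(s))\big]ds\le u_-(x)-u_0(x).$$
The right-hand side tends to $0$ as $d\to0$. The integrand is positive off $\mathcal A$, the speed is bounded, and $\Gamma$ is isolated. Hence the orbit stays as close to $\Gamma$ as we like. Its momentum $Du_-$ stays close to $p$, because $u_-$ is semiconcave and differentiable on $\Gamma$.

So $(Du_-(x),x)$ lies on the local unstable manifold of the periodic orbit. Likewise $(Du_+(x),x)$ lies on the local stable manifold. These manifolds meet transversally in the energy level, along the orbit. Therefore $|Du_--Du_+|\ge\theta d$.

By uniform convexity, $\frac12(u_-+u_+)$ is a subsolution of $H+W\le\bar H$ for some smooth $W\ge0$ which is a positive multiple of $d^2$ near $\Gamma$. Proposition 2.1, applied to $H+W$, gives (12).

2. Next we smooth $A$ along $\Gamma$. Choose a smooth periodic invertible matrix $M(t)$ with first column $v$, and put $E=M^T(A-G_+)M$. By Lemma 2.3, $E$ is bounded and its first column vanishes.

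Inequality (3) takes the form $\dot E+\tilde{\mathcal N}(t,E)\le0$, where $\tilde{\mathcal N}$ is smooth and is convex in $E$ for the matrix order. Mollify $E$ in $t$ at scale $\delta$, and transform back. By Jensen's inequality we obtain smooth, uniformly bounded fields $A_\delta\to A$ in $L^1(\mu_\Gamma)$ with
$$A_\delta v=\dot p,\qquad \dot A_\delta+\mathcal N(A_\delta)\le C\delta I .$$
In the rest of the proof, $C$ is independent of $\delta$.

3. Let $\bar x$ be the point of $\Gamma$ nearest to $x$, and set
$$w_0(x)=u(\bar x)+p(\bar x)\cdot(x-\bar x)+\tfrac12A_\delta(\bar x)(x-\bar x)\cdot(x-\bar x).$$
On $\Gamma$ we have $Dw_0=p$ and, since $A_\delta v=\dot p$, also $D^2w_0=A_\delta$. The function $H(Dw_0,x)-\bar H$ vanishes on $\Gamma$ together with its gradient, and its Hessian there is $\dot A_\delta+\mathcal N(A_\delta)$.

Choose a neighborhood of $\Gamma$, depending on $\delta$, whose closure misses $\mathcal A\setminus\Gamma$ and in which (12) holds and
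$$H(Dw_0,x)\le\bar H+C\delta d^2,\qquad |w_0-u|\le Cd^2,\qquad |Dw_0-Du|\le Cd .$$
Take a cutoff $\chi=\zeta(\log d)$ supported in this neighborhood and equal to $1$ near $\Gamma$, with $0\le\zeta\le1$ and $|\zeta'|\le\delta$. Put $w=u+\chi(w_0-u)$. Then
$$Dw=\bar p+r,\qquad \bar p=(1-\chi)Du+\chi Dw_0,\qquad r=(w_0-u)D\chi .$$
Here $|r|\le C\delta d$, $r\cdot v(\bar x)=0$, and $H_p(\bar p,x)=v(\bar x)+O(d)$. By convexity and Taylor's formula, $H(Dw,x)\le\bar H+C\delta d^2$ in the neighborhood. Outside it, $w=u$.

By (12), $u'=(1-\tau)w+\tau u_1$ is a critical subsolution for some $\tau=O(\delta)$. On $\Gamma$ we have $\operatorname{dev}(u',A)\le|A_\delta-A|+C\tau$. On $\mathcal A\setminus\Gamma$ we have $\operatorname{dev}(u',A)\le\operatorname{dev}(u,A)+C\tau$. Take $\delta$ small. □

### 3.3. The first order term.

**THEOREM 3.5.** *Let $H$ be a Tonelli Hamiltonian and let $\bar H_h$ be given by (5). There is a constant $C$, depending only on the mesh, such that*
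$$\sup_\mu\kappa(\mu)\le\liminf_{h\to0}\frac{\bar H_h-\bar H}h\le\limsup_{h\to0}\frac{\bar H_h-\bar H}h\le\sup_\mu\Big[\kappa(\mu)+C\int_{\mathcal A\setminus\mathcal O}|v|\,|G_+-G_-|\,d\mu\Big],$$
*where $\mu$ ranges over the Mather measures. If* (A) *holds, then*
$$\bar H_h=\bar H+h\max_\mu\kappa(\mu)+o(h),$$
*and every weak limit of multipliers is a Mather measure which maximizes $\kappa$.*

*Proof.* The first inequality is Proposition 3.1. Consider any sequence along which $m_h\rightharpoonup\mu$, and let $A$ be admissible for $\mu$. By Lemma 2.3 we may assume that $G_-\le A\le G_+$ everywhere.

Lemma 3.3 gives a subsolution $u$ with $\operatorname{dev}(u,A)\le|G_t-G_{-t}|+\epsilon$ on $\mathcal A$. Choose finitely many orbits of $\mathcal O$, each of positive measure, which carry all but $\epsilon$ of the mass $\mu(\mathcal O)$. Apply Lemma 3.4 to each in turn, with total error at most $\epsilon$, and insert the result in Lemma 3.2. Let $\epsilon\to0$, then $t\to\infty$, and take the infimum over $A$. Along the sequence,
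$$\limsup\frac{\bar H_h-\bar H}h\le\kappa(\mu)+C\int_{\mathcal A\setminus\mathcal O}|v|\,|G_+-G_-|\,d\mu .\tag{13}$$
Every sequence has a subsequence with convergent multipliers, so the upper bound follows.

Under (A), the integral in (13) vanishes by Proposition 2.2 and ergodic decomposition. Comparing (13) with the lower bound proves the remaining assertions. □

## 4. Examples.

We restore the parameter $P$. In one dimension, midpoint sampling gives $\gamma\equiv0$, in agreement with the very small errors reported in [GO04].

In two dimensions we write $(x,y)$ for the coordinates and use the mesh of [GO04]. Its triangles $T^\pm$ have vertices $(0,0)$, $(\pm1,0)$, $(0,\pm1)$. We sample at $q=\pm(\alpha,\alpha)$, where $0\le\alpha\le\frac12$. The values $\alpha=0,\frac13,\frac12$ correspond to nodes, barycenters, and centers of the squares. Since $D^1_{T^\pm}Q_A(0)=\pm\frac12(A_{11},A_{22})$,
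$$\gamma(v,A)=\big|(\tfrac12-\alpha)(v_1A_{11}+v_2A_{22})-\alpha(v_1+v_2)A_{12}\big| .\tag{14}$$

### 4.1. Invariant tori.

**PROPOSITION 4.1.** *Suppose that* (CP) *has a smooth solution $u$, and that the flow of $v=H_p(P+Du,\cdot)$ is smoothly conjugate to a linear flow. Then*
$$\lim_{h\to0}\frac{\bar H_h(P)-\bar H(P)}h=\max_\mu\int\gamma(v,D^2u)\,d\mu,$$
*where $\mu$ ranges over the invariant probability measures of that flow.*

*Proof.* These measures are Mather measures, and one of them has full support, so $\mathcal A=\mathbb T^n$. The nonzero Jacobi fields with $\pi=D^2u\,\xi$ are bounded and bounded away from zero. By (4) with $A=G_\pm$, the function $|G_\pm-D^2u|^2$ is integrable along each orbit. It therefore vanishes a.e. for every invariant measure. Apply Lemma 2.3 and Theorem 3.5. □

*Example 1* (two pendulums). Let $H=\frac12|p|^2+V_1(x)+V_2(y)$, and choose $P$ so that both pendulums rotate. Then $u_{xy}=0$, $v_1u_{xx}=-V_1'$ and $v_2u_{yy}=-V_2'$. The coefficient of $h$ is
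$$\big(\tfrac12-\alpha\big)\max_\mu\int|V_1'(x)+V_2'(y)|\,d\mu .$$
For nonconstant potentials it is positive unless $\alpha=\frac12$. In this example the first order error is thus due entirely to the choice of sample points. For other potentials, centering does not remove it.

**PROPOSITION 4.2.** *Let $H=\frac12|p|^2+V$ on $\mathbb T^2$ and $\alpha=\frac12$. Suppose that the hypotheses of Proposition 4.1 hold at $P$ and that the flow has dense orbits. Then $\bar H_h(P)-\bar H(P)=o(h)$ if and only if $V=V_1(x)+V_2(y)$.*

*Proof.* The invariant measure is unique and has full support. By (14), the error is $o(h)$ if and only if $\psi\,u_{xy}\equiv0$, where $\psi=v_1+v_2$.

If $V$ is separable, then (CP) has a separable solution. Its gradient is $Du$ because $\mathcal A=\mathbb T^2$, so $u_{xy}\equiv0$.

Conversely, let $\psi\,u_{xy}\equiv0$, and suppose that $U=\{u_{xy}\ne0\}$ is not empty. The function $\psi_{xy}=(\partial_x+\partial_y)u_{xy}$ vanishes in $U$ and in the interior of its complement, hence everywhere. Therefore $\psi=\psi_1(x)+\psi_2(y)$, and $U$ is a union of closed lines of direction $(1,1)$. The open set $U$ projects onto both axes and $\psi=0$ in $U$, so $\psi\equiv0$. Then $x+y$ is constant along orbits, which contradicts their density.

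Thus $u_{xy}\equiv0$, and $V=\bar H-\frac12|P+Du|^2$ is separable. □

### 4.2. Hyperbolic orbits.

Let $s=x-y$, let $f$ and $V$ be smooth periodic functions of $s$, and consider
$$H=\tfrac12|p-Df|^2+V .$$
The function $f$ changes neither $\bar H$ nor the trajectories on $\mathbb T^2$.

*Example 2* (selection of a Mather measure). Let $P=(\beta,\beta)$ with $\beta>0$. Suppose that $V$ attains its maximum $0$ at finitely many points $s_i$, with $V''(s_i)=-2\lambda_i^2$ and $\lambda_i>0$. Then $\bar H=\beta^2$, and $f$ is a critical subsolution which is strict where $V<0$. The Aubry set consists of the hyperbolic orbits $s=s_i$, on which $v=P$.

By Lemma 2.3, an admissible field has the form $A=r(t)\,\nu\otimes\nu$, with $\nu=(1,-1)$. Formulas (3) and (14) become
$$\dot r+2\big(r-f''(s_i)\big)^2\le2\lambda_i^2,\qquad \gamma=\beta|r| .$$
Averaging the inequality shows that the mean of $|r|$ is at least $|f''(s_i)|-\lambda_i$. Every constant with $|r-f''(s_i)|\le\lambda_i$ is admissible. Hence
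$$\lim_{h\to0}\frac{\bar H_h-\bar H}{h}=\beta\max_i\big(|f''(s_i)|-\lambda_i\big)_+ .\tag{15}$$
The multipliers concentrate on the orbits which attain this maximum. Any one of the orbits can be selected by a suitable choice of $f$.

For the last two examples we compute with the scheme directly. By convexity, the average of a minimizer over translations by $(h,h)$ is a minimizer, and its nodal values $\phi_j$ depend only on $s=jh$. For $P=(\beta+b,\beta-b)$ put
$$w_{j+1/2}=b+\frac{\phi_{j+1}-\phi_j}{h}.$$
On the triangle of type $T^+$ based at a node with $s=jh$, we have $H-\beta^2=\Psi_j(w_{j-1/2},w_{j+1/2})$, where
$$\Psi_j(w,w')=\beta(w'-w)+\tfrac12\big(w-f'(jh)\big)^2+\tfrac12\big(w'-f'(jh)\big)^2+V(jh).\tag{16}$$
On the triangle of type $T^-$, the two arguments are interchanged.

*Example 3* (an orbit which is not isolated). Take $f=0$, $V=-R^2$ with $R=|\sin\pi s|$, $\beta>0$, and $b=2/\pi$. This is a pendulum and a free particle, with the pendulum at the edge of its flat part. A solution of (CP) is given by $u'=R-b$, and $\bar H=\beta^2$. The only Mather measure lies on the hyperbolic orbit $s=0$, and $\kappa=0$ as in Example 2. Nevertheless,
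$$\liminf_{h\to0}\frac{\bar H_h-\bar H}{h}>0 .$$

Suppose instead that $\bar H_h-\bar H\le c$ along a sequence, with $0<c=o(h)$. Let $\bar w_j$ and $\Delta_j$ be the mean and the difference of $w_{j\pm1/2}$. Put $R_j=(R(jh)^2+c)^{1/2}$ and $\delta_j=R_j-\bar w_j$. By (16), $\beta|\Delta_j|+\bar w_j^2\le R_j^2$. Hence
$$\delta_j\ge0,\qquad \beta|\Delta_j|\le2R_j\delta_j .$$
Since $w$ has mean $b=\int_0^1R$, summing over a period gives
$$h\sum_j\delta_j\le C\big(h+c|\log h|\big)=o(h|\log h|).\tag{17}$$

Let $h^{1/4}\le r\le\frac18$. By (17), $\bar w$ is within $o(r)$ of $R$ at some point of $[r,2r]$ and at some point of $[3r,4r]$. On $[r,4r]$ we therefore have $\sum|\Delta_j|\ge\theta r$, and so $\sum\delta_j\ge\theta$ with a new $\theta$. There are of order $|\log h|$ disjoint intervals of this form, which contradicts (17).

Thus the isolation condition in (A) cannot be omitted.

### 4.3. Uniqueness of the discrete minimizer.

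When the coefficient in (15) is positive, the optimal Hessian on a maximizing orbit is one of the Green matrices. In the last example this choice propagates over the whole torus.

*Example 4.* Take $f'=2\sin2\pi s$, $V=-\sin^22\pi s$ and $P=(3,3)$. The Aubry set consists of two circles. Every function $u(s)$ with $u'=k\sin 2\pi s$, $1\le k\le3$, attains the infimum in (1).

**PROPOSITION 4.3.** *In Example 4, let $1/h=4M$ with $M$ a large integer. Then the minimizer of (5) is unique up to a constant, and every square of the mesh contains a triangle on which the constraint is active. As $h\to0$, the normalized minimizers converge to the classical solution $-\frac1{2\pi}\cos2\pi s$ of* (CP).

*Proof.* 1. By (15), $c:=\bar H_h-9=6\pi h+o(h)$ lies in $(0,1)$. The scheme is invariant under the finite group generated by translation by $(h,h)$ and the maps $\phi\mapsto\phi(y,x)$ and $\phi\mapsto-\phi(\frac12-x,-y)$. An invariant function is described by $w_{1/2},\dots,w_{M-1/2}$, with $w_{-1/2}=-w_{1/2}$ and $w_{M+1/2}=w_{M-1/2}$. Only the constraints with $0\le j\le M$ need be considered.

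Let $w$ be an invariant minimizer, and write $b_j=\sin2\pi jh$. The constraints imply $|w_{j\pm1/2}-2b_j|<2$. In this range $\Psi_j$ is strictly decreasing in its first argument and strictly increasing in its second. It follows that
$$w_{j\pm1/2}\in[l_j,r_j]:=\{a:\Psi_j(a,a)\le c\}=\Big[2b_j-\sqrt{b_j^2+c},\ 2b_j+\sqrt{b_j^2+c}\Big].$$
Both endpoints increase strictly with $j$.

2. Define $W_{1/2}\in[0,r_0]$ by $\Psi_0(-W_{1/2},W_{1/2})=c$. For $1\le j<M$, given $W_{j-1/2}\in[l_j,r_j]$, define $W_{j+1/2}\in[W_{j-1/2},r_j]$ by
$$\Psi_j(W_{j-1/2},W_{j+1/2})=c .$$
By monotonicity and induction,
$$l_{j+1}\le w_{j+1/2}\le W_{j+1/2}\le r_j<r_{j+1},$$
so the recursion is well defined. Since $W$ is nondecreasing, it satisfies the constraints on both types of triangles.

For $j<M$ we have $W_{j-1/2}>l_j$, because equality would give $W_{j+1/2}=l_j<l_{j+1}$. If also $W_{M-1/2}>l_M$, then by continuity the recursion would produce a feasible function for a smaller $c$. Hence $W_{M-1/2}=l_M\le w_{M-1/2}$. Strict monotonicity now gives $w=W$.

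By symmetry, the triangles of type $T^+$ are active for $|j|\le M$, and those of type $T^-$ for $|j-2M|\le M$. Every square contains one of them, and together they contain all horizontal and vertical edges.

3. The group average of an arbitrary minimizer is the invariant minimizer. By strict convexity of $H$, the two have the same gradient on every active triangle. So they differ by a constant.

Finally, $W$ is nondecreasing on $[0,\frac14]$, with $0\le W\le l_M\le1$. Its increments sum to at most $1$. By (16), any pointwise limit therefore satisfies
$$(W-\sin2\pi s)(W-3\sin2\pi s)=0\quad\text{a.e.}$$
A nondecreasing function cannot pass from the upper branch to the lower one, and $W\le1$ excludes the upper branch near $s=\frac14$. Thus $W=\sin2\pi s$ a.e., which proves the convergence. □
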